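# Optimal on-line coloring of intervals with equal bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many colors are needed in the on-line coloring of intervals with bandwidth when all intervals have the same bandwidth $1/m$. The answer depends on the parity of $m$. On $k$-colorable sets of intervals, the best deterministic algorithm uses exactly $1+\lceil \rho_m(k-1)\rceil$ colors in the worst case, where $\rho_m=2$ for even $m$ and $\rho_m=\frac{6m}{3m-1}$ for odd $m$. The case $m=1$ is the theorem of Kierstead and Trotter. More generally, we determine the winner of the game in which every color has its own integer capacity. It follows that the asymptotic competitive ratio for bandwidths at most $b$ is $2+\Theta(b)$ as $b\to0$, and that the ratio for the two bandwidths $1/n$ and $1$ tends to $5$ as $n\to\infty$.

## 1. Introduction

In the *on-line coloring of intervals with bandwidth*, Presenter reveals closed intervals of the real line one at a time, each with a bandwidth from $(0,1]$. Algorithm gives every interval a permanent color before it sees the next one. At each point, the intervals of any one color may have total bandwidth at most $1$. A set of intervals is *$k$-colorable* if it has such a coloring with $k$ colors. All strategies in this paper are deterministic.

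Suppose that the bandwidths come from a set $B$. For a strategy $A$ for Algorithm, let $A(k)$ be the largest number of colors that it uses on a $k$-colorable set. The *asymptotic competitive ratio* for $B$ is
$$\mathcal R(B)=\inf_A\ \limsup_{k\to\infty}\frac{A(k)}{k}.$$

The *on-line coloring of intervals with equal bandwidth* is the case $B=\{b\}$. A color may then cover each point $m=\lfloor 1/b\rfloor$ times, so we can assume that $b=1/m$. The *clique number* $\omega$ of a set of intervals is the largest number of them with a common point. Such a set splits into $\omega$ classes of pairwise disjoint intervals. Hence, with bandwidth $1/m$, it is $k$-colorable exactly when $\omega\le mk$.

We also study a *capacity game*. Its parameters are integers $\omega\geq 0$ and $m_1\ge\dots\ge m_C\ge0$. Presenter keeps the clique number at most $\omega$. Algorithm has only the colors $1,\dots,C$, and color $c$ may cover each point at most $m_c$ times. Algorithm loses if it cannot color an interval, and wins if this never happens.

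### 1.1. Previous work

For bandwidth $1$, Kierstead and Trotter [6] proved that $3k-2$ colors are necessary and sufficient; see also Chrobak and Ślusarek [3]. Adamy and Erlebach [1] introduced arbitrary bandwidths. For that problem, Narayanaswamy [8] and Azar et al. [2] obtained the ratio $10$. Epstein and Levy [4] proved a lower bound of $24/7$, and Mikos [7] raised it to $4.1626$.

The strategy of Mikos has two phases. Intervals of small bandwidth first bring many colors into one region, and intervals of bandwidth $1$ are then played in that region. Each subphase of the first phase uses a single bandwidth, and its intervals form a clique. This leads to our question: how many colors can a single bandwidth force when the intervals are placed freely?

Equal bandwidth $1/m$ is the same as a cardinality constraint $m$ with no other restriction. Cardinality constraints were studied together with bandwidths in [4], and together with vectors of bandwidths in [5]. The Kierstead–Trotter algorithm divides the intervals into levels of clique number at most $2$. The known device of putting $\lfloor m/2\rfloor$ levels into one color (compare [4]) gives the ratio $2$ for even $m$ and $\frac{2m}{m-1}$ for odd $m\ge3$. We know of no earlier matching lower bound for any $m\ge2$.

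### 1.2. Our result

For an integer $x\ge 0$, let
$$\psi(x)=\begin{cases}x/2 & \text{if $x$ is even,}\\ x/2-1/6 & \text{if $x$ is odd,}\end{cases}$$
and let $\rho_m=m/\psi(m)$ for $m\ge1$. We prove that Algorithm wins the capacity game if and only if
$$\omega\le m_1+\sum_{c=2}^{C}\psi(m_c). \tag{1}$$
Thus the optimal number of colors for bandwidth $1/m$ is $1+\lceil\rho_m(k-1)\rceil$, for all $m,k\ge1$. The main work is the strategy for Presenter.

We then use this strategy in the first phase of the scheme of [7]. For $0<b<\frac12$ and integers $n\ge2$, we get
$$2+\frac{8b}{3(1+2b)}\le \mathcal R\big((0,b]\big)\le\frac{2}{1-2b},\qquad 5-\frac{8}{n+1}\le\mathcal R\big(\{\tfrac1n,1\}\big)\le3+\rho_n.$$
The upper bound for $(0,b]$ comes from the method of [2, 8]. The second pair of bounds shows that two bandwidths already give a ratio above $4.1626$. It also shows that, as $n\to\infty$, coloring the two bandwidths separately is optimal. We do not determine the ratio for unrestricted bandwidths.

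## 2. Equal bandwidth coloring

We begin with the strategy for Algorithm. It uses a version of the levels of Kierstead and Trotter.

**Lemma 1.** *If (1) holds, then Algorithm wins the capacity game.*

*Proof.* Algorithm assigns to each interval a level $j\geq 0$. At any moment, let $X_0$ be the set of points covered by at least $m_1$ intervals of level $0$. For $j\ge1$, let $X_j$ be the set of points of $X_{j-1}$ covered by an interval of level $j$. These sets only grow during the game. A new interval $I$ gets the least level $j$ with $I\cap X_j=\emptyset$. Level $0$ gets color $1$, which respects the capacity $m_1$.

If $I$ gets a level $j\ge1$, choose a *witness* $p\in I\cap X_{j-1}$. No earlier interval of level $j$ contains $p$, because $p\notin X_j$. No later one contains $p$, because $p$ now enters $X_j$. The point $p$ lies in at least $m_1+j$ intervals, so $j\le\omega-m_1$.

Two intersecting intervals of level $j$ together cover the segment between their witnesses. So no other witness of level $j$ lies in this segment. Hence, within a level, each interval meets at most two others, and each point lies in at most two intervals.

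Assign $\lfloor m_c/2\rfloor$ whole levels to each color $c\ge2$. A color of odd capacity still has one unit free. Any three such units serve one more level, which is colored greedily so that intersecting intervals get different colors. Altogether we serve $\lfloor\sum_{c\ge2}\psi(m_c)\rfloor\ge\omega-m_1$ positive levels. $\square$

We turn to the strategy for Presenter. Write $m=m_1$. The game is trivial for $m=0$, so assume that $m\ge1$.

A *window* is a sequence of $C$ consecutive integers. Its *profile* is the $C\times C$ matrix $Y$ in which $Y(i,c)$ counts the intervals of color $c$ that contain the $i$-th point of the window. We only consider matrices with $0\le Y(i,c)\le m_c$. The *load* of point $i$ is $\sum_cY(i,c)$.

Let $K$ be a set of consecutive indices, possibly empty. We write $Y\oplus(c,K)$ for the matrix obtained by adding $2$ to $Y(i,c)$ for $i\in K$, and adding $1$ to $Y(i,c)$ for $i\notin K$. For $K=\emptyset$, this is the effect of one interval of color $c$ that covers the window. Otherwise, it is the effect of two intervals of color $c$ that come from opposite sides and overlap on $K$.

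**Definition 2.** A *$t$-schema* consists of nonempty sets of colors $A_1,\dots,A_t$ and sets of profiles $\{0\}=\mathcal Y_0\subseteq\mathcal Y_1\subseteq\dots\subseteq\mathcal Y_t$. For all $1\le s\le t$ and $Y\in\mathcal Y_{s-1}$, they satisfy two conditions.

- **Covering.** $Y\oplus(c,\emptyset)\in\mathcal Y_s$ for *every* $c\in A_s$.
- **Doubling.** Suppose that $|A_s|\le2$, and that $K$ is a nonempty set of consecutive indices, each of load at most $s-2$ in $Y$. Then $Y\oplus(c,K)\in\mathcal Y_s$ for *some* $c\in A_s$.

A *block* for this schema is a region $[L,R]$ with integer ends, together with colored intervals inside it. These intervals have integer endpoints, avoid $[L,L+1]$, and have clique number at most $t$. Every member of $\mathcal Y_t$ is the profile of some window in the region.

The next construction follows the pigeonhole induction of [6]. It records whole schemas in place of sets of colors.

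**Lemma 3.** *Let $0\le t\le\omega$, let $L$ be an integer, and suppose that no interval introduced so far meets $[L,\infty)$. Presenter can play so that, after finitely many rounds, Algorithm loses or there is a block $[L,R]$ for some $t$-schema. Each interval, when it is introduced, contains a unit segment disjoint from all earlier intervals.*

*Proof.* For $t=0$, take an empty region that contains a window. Let $t\ge1$. Starting at $L+2$, Presenter builds blocks for $(t-1)$-schemas in disjoint regions, from left to right. There are finitely many $(t-1)$-schemas, so one of them eventually has as many blocks as we need below. Select these blocks. We call the intervals introduced from now on *links*.

Presenter leaves the first selected block untouched, and introduces one link equal to the region of the second. Call a pair $(Y,K)$ *admissible* if $Y\in\mathcal Y_{t-1}$ and $K$ is a nonempty set of consecutive indices of load at most $t-2$ in $Y$. Each admissible pair gets its own group $B_1,\dots,B_7$ of seven further consecutive selected blocks.

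For $j=2,4,6$, choose a window in $B_j$ with profile $Y$. Let $[u_j,v_j]$ be the segment spanned by the points of this window with indices in $K$. Presenter introduces the links
$$[\min B_1,\,v_2]\qquad\text{and}\qquad[u_6,\,\max B_7].$$
If they get different colors, Presenter adds $[u_2,v_6]$. If they get the same color, Presenter adds $[u_2,v_4]$ and $[u_4,v_6]$.

Two links overlap only on a segment $[u_j,v_j]$. The older intervals have integer endpoints, so at most $t-2$ of them contain any real point of this segment. Every other point lies in at most one link and at most $t-1$ older intervals. Thus the clique number in the new region is at most $t$. Every link contains a selected block that no other link meets, and the first unit segment of that block is the required segment.

Let $A_t$ be the set of colors of all the links. Let $\mathcal Y_t$ be the set of profiles of all windows in the new region. The untouched block gives $\mathcal Y_{t-1}\subseteq\mathcal Y_t$. For each $c\in A_t$, some selected block is contained in a link of color $c$ and meets no other link. This gives the covering condition.

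Suppose that $|A_t|\le2$, and consider the group of $(Y,K)$. Its links form either a path of three whose end links have different colors, or a path of four whose end links have the same color. In neither case can the colors alternate. So two consecutive links have the same color $c$, and the window in which they overlap has profile $Y\oplus(c,K)$. $\square$

It remains to show that an $\omega$-schema exists only if (1) holds. This is clear for $\omega\le m$, so fix an $\omega$-schema with $\omega>m$.

We call the indices $s=1,\dots,\omega$ *stages*. A stage is *early* if $s\le m$, and *late* otherwise. It is *solo*, *paired* or *large* according to whether $|A_s|$ is $1$, $2$ or at least $3$.

We obtain profiles by walking through the stages. At each stage we may skip, cover with a color of our choice from $A_s$, or double on a set $K$ if Definition 2 allows it. When we double in a paired stage, we do not control which of the two colors is used. Every profile reached in this way respects the capacities.

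First consider a walk that follows a single color $c$. It starts from the zero profile and skips the stages with $c\notin A_s$. Its profile always has one value $v$ throughout column $c$, and zeros elsewhere. If $A_s=\{c\}$ and $v\le s-2$, it doubles on the whole window. In all other stages with $c\in A_s$, it covers with $c$. After stage $s$ we have $v\le s$.

Let $g_c$ be the value after stage $m$. Define
$$n_c=2\,\big|\{s>m: A_s=\{c\}\}\big|+\big|\{s>m: c\in A_s,\ |A_s|\ge2\}\big|,$$
$$\sigma_c=m_c-g_c-n_c,\qquad G=\sum_c g_c .$$

**Lemma 4.** *Every color $c$ has $\sigma_c\ge0$. Some color $\gamma$ has $G+g_\gamma\ge2m$.*

*Proof.* At a late solo stage $s$ of $c$, the covering condition gives $v+1\le m_c\le s-1$. So the walk doubles at every such stage. It ends with the value $g_c+n_c$, which is therefore at most $m_c$.

Now run the walks of all colors together. An early stage $s$ raises the sum of their values by at least $2$, unless it is a solo stage that raises one value from $s-1$ to $s$. Let $d$ be the last early stage of this exceptional kind, and let $\gamma$ be its color. If there is none, take $d=0$ and any $\gamma$. Then $G\ge d+2(m-d)$ and $g_\gamma\ge d$. $\square$

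If all capacities are even, this already proves (1), because $G\ge m$ and $\sum_c n_c\ge2(\omega-m)$. For odd capacities we need a further argument.

**Example 5.** Let colors $\alpha$ and $\beta$ have capacity $3$ and occur in exactly three stages, all late, with the sets $\{\alpha\},\{\beta\},\{\alpha,\beta\}$ in this order. Then $n_\alpha=n_\beta=3$, which Lemma 4 permits. The two colors would serve three stages, although $2\psi(3)=8/3$. To exclude this, we must carry both colors in one window and double in the paired stage. The difficulty is that carrying several colors increases the loads, while doubling needs loads at most $s-2$.

**Definition 6.** A color $\alpha$ is *tight* if $m_\alpha$ is odd, $g_\alpha=\sigma_\alpha=0$, and $\alpha$ occurs in no late large stage. For such a color $n_\alpha=m_\alpha$ is odd, so $\alpha$ occurs in a late paired stage. Let $\tau(\alpha)$ be the first one. The other color of $A_{\tau(\alpha)}$ is the *partner* of $\alpha$. Let $j_\beta$ be the number of tight colors with partner $\beta$.

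Different tight colors with the same partner have different stages $\tau(\alpha)$. In particular, $j_\beta\le n_\beta$.

**Lemma 7.** *Every color $\beta$ has $j_\beta<\sigma_\beta+\max(g_\beta,1)$.*

*Proof.* Write $g,\sigma,j$ for $g_\beta,\sigma_\beta,j_\beta$, and suppose that $j\ge\sigma+\max(g,1)$. Choose a set $T$ of $\sigma+1$ tight colors with partner $\beta$. Let $u$ be the number of late solo stages of $\beta$. We have $n_\beta\ge2u+j\ge 2u+\sigma+g$ and $g+n_\beta+\sigma\le m$. Therefore
$$g+u+\sigma\le m/2. \tag{2}$$

We describe a walk in which each $\alpha\in T$ is accumulated at its own point of the window, namely the point with index $\alpha$. Start after stage $m$, from the profile with $g$ throughout column $\beta$ and zeros elsewhere. At a late stage $s$, use the first rule that applies.

1. If $A_s=\{\beta\}$, or $s=\tau(\alpha)$ for some $\alpha\in T$, double on the whole window.
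2. If $\beta\in A_s$, cover with $\beta$.
3. If $A_s=\{\alpha\}$ with $\alpha\in T$ and $s<\tau(\alpha)$, double on $K=\{\alpha\}$.
4. Otherwise, skip.

If the doubling at some stage $\tau(\alpha)$ uses the color $\alpha$, the walk *switches to $\alpha$* and abandons these rules. From then on, it doubles on $\{\alpha\}$ in the solo stages of $\alpha$, covers with $\alpha$ in the other stages that contain $\alpha$, and skips the rest.

We check by induction that every doubling is allowed. Suppose that we want to double at stage $s$ on a set that contains $i$. Let $D$ be the number of earlier late doublings on sets that contain $i$. The load of $i$ is at most
$$g+(s-1-m)+D.$$

Late doublings in color $\beta$ occur only in the $u+\sigma+1$ stages of rule 1. At least one of these stages has not produced such a doubling so far. Under rule 1, it is the current stage. Under rule 3, it is the future stage $\tau(\alpha)$. After a switch, it is the stage of the switch. So at most $u+\sigma$ of the $D$ doublings use $\beta$.

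The other doublings counted by $D$, if there are any, all use the color $i$, and then $i\in T$. Before a switch, this follows from rule 3. After a switch to $\alpha$, it holds because we only double at $i=\alpha$. Each of these doublings adds $2$ to the entry $Y(i,i)$. Since $m_i$ is odd, there are at most $(m-1)/2$ of them.

By (2), we get $g+D\le m-\frac12$, and so $g+D\le m-1$. The load of $i$ is thus at most $s-2$, as required.

Suppose that the walk switches to $\alpha$. All late stages of $\alpha$ before $\tau(\alpha)$ are solo. Hence every late stage adds to $Y(\alpha,\alpha)$ the amount that it contributes to $n_\alpha$, and stage $\tau(\alpha)$ adds one more. This entry ends at $n_\alpha+1=m_\alpha+1$, a contradiction.

If the walk never switches, then each of the $\sigma+1$ stages $\tau(\alpha)$ adds $2$ to column $\beta$, while it contributes only $1$ to $n_\beta$. The entries of this column end at $g+n_\beta+\sigma+1=m_\beta+1$, again a contradiction. $\square$

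**Theorem 8.** *Algorithm wins the capacity game if and only if (1) holds. If (1) fails, Presenter can win inside any prescribed segment of positive length. Moreover, Presenter can do so in such a way that each new interval contains a segment of positive length disjoint from the earlier intervals of the game.*

*Proof.* An increasing homeomorphism carries the real line onto the interior of any segment of positive length. So, by Lemmas 1 and 3, it suffices to derive (1) for the $\omega$-schema fixed above.

Let $S=\sum_c\sigma_c$, and let $E$ be the sum of $|A_s|-2$ over the late large stages. Then $\sum_cn_c=2(\omega-m)+E$, and so
$$\sum_c m_c=2(\omega-m)+G+S+E. \tag{3}$$

We count the colors of odd capacity. Each of them has $g_c\ge1$, or has $\sigma_c\ge1$, or occurs in a late large stage, or is tight. At most $S$ colors have $\sigma_c\ge1$. At most $3E$ colors occur in late large stages, since $x\le3(x-2)$ for $x\ge3$. There are $\sum_\beta j_\beta$ tight colors.

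Write $[P]$ for $1$ if $P$ holds and $0$ otherwise, and take $\gamma$ from Lemma 4. The number of colors of odd capacity is at most
$$\big([m_\gamma\text{ odd}]+j_\gamma\big)+\sum_{\beta\ne\gamma}\big([g_\beta\ge1]+j_\beta\big)+S+3E.$$
By Lemma 7, the term for $\beta\neq\gamma$ is at most $g_\beta+\sigma_\beta$. For the first term, we use $j_\gamma\le n_\gamma\le m_\gamma-g_\gamma$ and $m_\gamma+[m_\gamma\text{ odd}]\le m+[m\text{ odd}]$.

Let $q$ be the number of odd capacities among $m_2,\dots,m_C$. Subtracting $[m\text{ odd}]$ from the count gives
$$q\le(m-g_\gamma)+(G-g_\gamma)+2S+3E\le3(G+S+E-m),$$
where the last step uses $g_\gamma\ge2m-G$. Together with (3), this yields
$$2(\omega-m)\le\sum_{c\ge2}m_c-\frac q3=2\sum_{c\ge2}\psi(m_c).\qquad\square$$

**Theorem 9.** *Let $m,k\ge1$ be integers, and let all intervals have bandwidth $1/m$. Presenter can force $1+\lceil\rho_m(k-1)\rceil$ colors on a $k$-colorable set. Algorithm has a strategy, independent of $k$, that never uses more on such a set.*

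*Proof.* Number the colors in the order of their first use. By Theorem 8, $C$ colors suffice exactly when $mk\le m+(C-1)\psi(m)$, that is, when $C\ge1+\rho_m(k-1)$.

To make the strategy of Lemma 1 independent of $k$, hand out the levels in increasing order to the colors $2,3,\dots$. For odd $m$, insert the shared level after each third color. Then, for every $C$, the first $\lfloor(C-1)\psi(m)\rfloor$ positive levels use only the colors $2,\dots,C$. $\square$

For every even $m$, the optimal number of colors is therefore $2k-1$. Table 1 compares the optimal ratios with the upper bounds of Section 1.1.

**Table 1.** Asymptotic competitive ratios for bandwidth $1/m$.

| $m$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|---|---|
| earlier upper bound | $3$ | $2$ | $3$ | $2$ | $5/2$ | $2$ | $7/3$ |
| optimal ratio $\rho_m$ | $3$ | $2$ | $9/4$ | $2$ | $15/7$ | $2$ | $21/10$ |

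## 3. Mixed bandwidth coloring

The first subphase in [7] brings $k$ colors into a region in which the total bandwidth is small. With Theorem 8, Presenter can bring in almost $2k$.

**Lemma 10.** *Let $n\ge2$ and $k\geq 1$ be integers, and let $N=\lfloor 2nk/(n+1)\rfloor$. Using a $k$-colorable set of intervals of bandwidth $1/n$, Presenter can obtain $N$ marked intervals and a segment $Z$ of positive length with the following properties. The marked intervals contain $Z$ and have distinct colors, and no other interval meets $Z$.*

*Proof.* Mark the first interval and take it as $Z$. Suppose that the properties hold with $i$ marked intervals, where $1\le i<N$. Inside $Z$, each of their colors has room for $n-1$ more intervals at every point. Presenter plays the capacity game in $Z$ with these $i$ colors and with $\omega=nk-i$. The overall clique number stays at most $nk$. Condition (1) fails, because
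$$(n-1)+(i-1)\psi(n-1)\le\frac{(i+1)(n+1)}2-(i+1)\le nk-i-1 .$$
So some interval gets a color different from these $i$ colors. Presenter stops at the first such interval and marks it. Its segment given by Theorem 8 becomes the new $Z$. $\square$

**Lemma 11.** *For all integers $n>m\ge1$,*
$$\mathcal R\big(\{\tfrac1n,\tfrac1m\}\big)\ge\frac{n-1}{n+1}\,\rho_m+\frac{2n}{n+1}\left(1-\frac{\psi(m-1)}{\psi(m)}\right).$$

*Proof.* Suppose that Algorithm uses at most $C$ colors on every $k$-colorable set. Presenter applies Lemma 10. Let $h=\lceil N/n\rceil\le k$. In the final phase, Presenter introduces intervals of bandwidth $1/m$ inside $Z$, with clique number at most $m(k-h)$.

The whole set is $k$-colorable. Indeed, split the intervals of the first phase into $nk$ classes of disjoint intervals. Put $n$ classes into each color, so that the marked intervals use only the first $h$ colors. The other $k-h$ colors are absent from $Z$, and they suffice for the final phase.

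In the final phase, Algorithm has $N$ colors of capacity $m-1$ and at most $C-N$ other colors, of capacity $m$. Theorem 8 gives
$$m(k-h)\le m+N\psi(m-1)+(C-N)\psi(m).$$
Divide by $k\psi(m)$ and let $k\to\infty$. The claim follows, since $N/k\to\frac{2n}{n+1}$ and $h/k\to\frac2{n+1}$. $\square$

**Theorem 12.** *For every integer $n\ge2$,*
$$5-\frac8{n+1}\le\mathcal R\big(\{\tfrac1n,1\}\big)\le3+\rho_n .$$
*In particular, this ratio tends to $5$ as $n\to\infty$.*

*Proof.* The lower bound is Lemma 11 with $m=1$. For the upper bound, apply Theorem 9 to each of the two bandwidths, with disjoint sets of colors. $\square$

**Theorem 13.** *For $0<b<\frac12$,*
$$2+\frac{8b}{3(1+2b)}\le\mathcal R\big((0,b]\big)\le\frac2{1-2b}.$$

*Proof.* Choose an even $m$ with $1/b\le m<1/b+2$. Then $\psi(m)=m/2$ and $\psi(m)-\psi(m-1)=2/3$. Letting $n\to\infty$ in Lemma 11 gives $\mathcal R((0,b])\ge2+\frac8{3m}$, and the lower bound follows.

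For completeness, we prove the upper bound by the method of [2, 8]. Let $\ell=\frac12-b$ and $X_0=\mathbb R$. For $j\ge1$, let $X_j$ be the set of points of $X_{j-1}$ at which color $j$ has total bandwidth at least $\ell$. A new interval $I$ gets the least color $j$ with $I\cap X_j=\emptyset$, and a witness $p\in I\cap X_{j-1}$.

The point $p$ stays in $X_{j-1}$. Hence $I$, and every later interval of color $j$ through $p$, arrives while color $j$ has bandwidth less than $\ell$ at $p$. So this bandwidth always stays below $\ell+b=\frac12$.

An interval of color $j$ through a point $x$ contains the nearest witness of color $j$ on the left of $x$ or the nearest one on the right. Thus color $j$ has bandwidth less than $1$ at $x$, and the coloring is valid.

Finally, the total bandwidth at $p$ is at least $(j-1)\ell$. On a $k$-colorable set, this gives $j\le k/\ell+1$. $\square$
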